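# Local convergence of the one parameter Jarratt-type family at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the effect of the parameter $\alpha$ of a Jarratt-type method at a singular solution of a $C^4$ equation. Near a generic simple fold in $\mathbb R^d$, $d\ge2$, the unmodified method with $\alpha=2$ converges with order exactly two from a set of starting points of density one. An example shows that this set need not contain any sector. In Banach spaces, at 2-regular singular solutions of any corank and for starting points in suitable cones, every other constant $\alpha\in(-2,6)$ gives linear convergence. Under the same hypotheses, an explicit rule for varying $\alpha$ gives order two, or order three if the derivative vanishes at the solution. Near a regular solution this rule reduces to Jarratt's fourth-order method.

**Keywords:** Banach space; Jarratt-type method; singular solution; local convergence; order of convergence

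**Classification:** 65J15, 65H10

## 1. Introduction

Consider the equation

$$F(x)=0,\tag{1.1}$$

where $F$ maps an open subset $\mathbf D$ of a real Banach space $\mathbf X$ into a Banach space $\mathbf Y$. A solution $x^\star$ is *regular* if $F'(x^\star)$ is invertible, and *singular* otherwise. We say that $x_n\to x^\star$ with order $q$ if $\log\|x_{n+1}-x^\star\|/\log\|x_n-x^\star\|\to q$.

Following Ezquerro and Hernández [6], Argyros, González and Khattri [1] considered the method

$$\begin{cases}y_n=x_n-u_n,\qquad u_n=F'(x_n)^{-1}F(x_n),\\ z_n=x_n-\frac23u_n,\\ H_n=F'(x_n)^{-1}(F'(z_n)-F'(x_n)),\\ x_{n+1}=y_n+\frac{3\alpha}4\left(I+\frac32H_n\right)^{-1}H_nu_n.\end{cases}\tag{1.2}$$

They obtained a ball of convergence around a regular solution for each $\alpha\ne0$. The value $\alpha=1$ gives Jarratt's fourth-order method [10], while the other values generally give order two. Is any other value good for anything? We show that $\alpha=2$ is distinguished at singular solutions.

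At such solutions Newton's method typically converges linearly, from cones or starlike domains [4], [8], [17]. Several remedies are known.

- Cyclic overrelaxation [4], [5], [9] spends two or three Newton steps on one superlinear step. Kelley and Suresh [13] reach any order below two by multiplying every second Newton step by a factor that tends to $2$. Kelley [12] obtains superlinear convergence from one derivative and two function values.
- Bordering and deflation-type methods [9], [15] converge quadratically from a full neighbourhood. They must identify the corank, and they use second derivatives. A recent superlinear method for corank one polynomial systems uses an augmented homotopy system [11].
- Dallas and Pollock [3] prove convergence of a safeguarded Newton–Anderson method.
- For scalar equations, Jarratt's formula can be redesigned for a known multiplicity [16].

The usual proofs for Newton-like schemes keep the errors in a cone around $\ker F'(x^\star)$. To see why more is needed here, take

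$$F(s,t)=\left(\tfrac12(s^2+t^2)-3s^2t,\ t+2s^2\right),\qquad x^\star=0.\tag{1.3}$$

With $\alpha=2$, one step sends $s+it=re^{i\theta}$ to approximately $r^2\tan\theta\,e^{2i\theta}$. The error is squared, but its angle is doubled. As a result, every sector with vertex $0$ contains starting points from which the method breaks down (Example 3.1).

Our main result is that convergence of order two is nevertheless typical. At a simple fold in $\mathbb R^d$, it holds for all but a proportion $O(r^\gamma)$ of the starting points within distance $r$ of $x^\star$, for some $\gamma>0$ (Theorem 2.3). This requires one condition on the derivatives of $F$ at $x^\star$, which we prove to be generic (Theorem 2.4). A step uses one value of $F$ and two of $F'$, with no safeguard, rank decision or second derivative. I have not found a result of this kind in the literature.

If $\alpha$ may vary, neither genericity nor finite dimension is needed, and the corank is arbitrary (Theorem 2.2). That result combines a new expansion of (1.2) with the damping idea of [13].

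Section 2 contains the convergence analysis, and Section 3 contains examples.

## 2. Local convergence analysis

We take $x^\star=0$ and assume throughout that

- $(\mathbf C_1)$ $F$ is of class $C^4$ near $0$, and $F(0)=0$;
- $(\mathbf C_2)$ the kernel $N\neq\{0\}$ and the range of $F'(0)$ are closed and complemented.

Put $L=F'(0)$, $B=F''(0)$ and $T=F'''(0)$. Write $\mathbf X=N\oplus E$ and $x=(s,t)$. Composing $F$ on the left with a linear isomorphism does not change (1.2). We may therefore assume that $\mathbf Y=\mathbf Y_0\times E$ and $L(s,t)=(0,t)$. Subscripts $0$ and $1$ on $B$ and $T$ denote their two components. Define

$$S(x)=B_0(x,\cdot)|_N,\qquad v(x)=\tfrac12S(x)^{-1}B_0(x,x)\in N,\qquad \hat x=2v(x)-x.$$

We call $x$ *admissible* if $S(x)$ and $S(v(x))$ are invertible. For admissible $x\in N$ we have $v(x)=x/2$. Admissible vectors exist exactly when $S(\varphi)$ is invertible for some $\varphi\in N$, which is the usual 2-regularity condition. For admissible $x$, with $v=v(x)$, define $Q(x)=(Q_0,Q_1)$ by

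$$Q_1=\tfrac12B_1(x,\hat x),\qquad Q_0=S(v)^{-1}\left[\tfrac16T_0(v,x,\hat x)-B_0(v,Q_1)\right].\tag{2.1}$$

The map $Q$ is homogeneous of degree two.

Drop the index $n$ and put $A=F'(x)$ and $M=\frac12(3F'(z)-A)$. Since $I+\frac32H=A^{-1}M$, a step of (1.2) reads

$$x_+=\left(1-\frac\alpha2\right)y+\frac\alpha2J(x),\qquad J(x)=x-M^{-1}F(x).\tag{2.2}$$

We need remainder estimates that remain valid close to inadmissible directions. A *gauge* is a continuous function $\rho:\mathbf X\setminus\{0\}\to[0,\frac12]$, constant on rays, with the following property. For some $m$, every $x$ with $\rho(x)>0$ is admissible and satisfies

$$\|x\|\left(\|S(x)^{-1}\|+\|S(v(x))^{-1}\|\right)\le\rho(x)^{-m}.$$

Given a gauge, put $\Omega_m=\{x:0<\|x\|<\rho(x)^m\}$. We write $w\in\mathcal O_k$ if, for some $m$, the function $w$ is $C^1$ on $\Omega_m$ and

$$\|w(x)\|+\|x\|\,\|w'(x)\|\le\rho(x)^{-m}\|x\|^k\qquad(x\in\Omega_m).$$

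Increasing $m$ absorbs constant factors, because $\rho\le\frac12$. The product rule, the chain rule and the Banach lemma give the following rules.

1. Each $\mathcal O_k$ is a linear space, $\mathcal O_{k+1}\subset\mathcal O_k$, and $\mathcal O_k\mathcal O_l\subset\mathcal O_{k+l}$.
2. If $w\in\mathcal O_k$ and $w^{-1}\in\mathcal O_{-k}$, then $(w+\mathcal O_{k+1})^{-1}=w^{-1}+\mathcal O_{1-k}$.
3. If $w\in\mathcal O_1$, and $h$ is $C^1$ near $0$ with $\|h(\xi)\|+\|\xi\|\|h'(\xi)\|=O(\|\xi\|^k)$, $k\ge1$, then $h\circ w\in\mathcal O_k$.

**Lemma 2.1.** *For every gauge, the step (2.2) is defined on some $\Omega_m$, and*

$$y=v(x)+\mathcal O_2,\qquad J(x)=Q(x)+\mathcal O_3.$$

**Proof.** The definition of a gauge and the formula for the derivative of an inverse give $v\in\mathcal O_1$ and $S(x)^{-1},S(v)^{-1}\in\mathcal O_{-1}$. Let $w$ be $x$ or $v$, and let $P=L+B(w,\cdot)+\mathcal O_2$. In block form,

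$$P=\begin{pmatrix}S(w)+\mathcal O_2&\mathcal O_1\\ \mathcal O_1&I+\mathcal O_1\end{pmatrix},\qquad P^{-1}=\begin{pmatrix}\mathcal O_{-1}&\mathcal O_0\\ \mathcal O_0&\mathcal O_0\end{pmatrix},\tag{2.3}$$

since the Schur complement is $S(w)+\mathcal O_2$ (compare [4]). Thus $P^{-1}$ maps $\mathcal O_{k+1}\times\mathcal O_k$ into $\mathcal O_k$.

This applies to $P=A$. Since $Lv=0$ and $B_0(x,\hat x)=0$, Taylor's formula gives

$$A(y-v)=A(x-v)-F(x)=-\tfrac12B(x,\hat x)+\mathcal O_3\in\mathcal O_3\times\mathcal O_2.$$

Hence $y=v+\mathcal O_2$. Next, $z=(x+2y)/3$, so

$$M=L+B(y,\cdot)+\tfrac13T(y,y,\cdot)+\tfrac13T(x,y,\cdot)-\tfrac16T(x,x,\cdot)+\mathcal O_3.$$

Therefore (2.3) applies to $P=M$ with $w=v$, and

$$Mx-F(x)=\tfrac12B(x,2y-x)+\tfrac13\left[T(x,y,y)+T(x,x,y)-T(x,x,x)\right]+\mathcal O_4.\tag{2.4}$$

The equation $Ay=Ax-F(x)$ expands to

$$Ly+\tfrac12B(x,2y-x)+\tfrac12T(x,x,y)-\tfrac13T(x,x,x)\in\mathcal O_4.$$

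Subtracting this from (2.4) yields

$$Mx-F(x)=-Ly+\tfrac16T(y,x,2y-x)+\mathcal O_4.\tag{2.5}$$

We read the first component from (2.5) and the second from (2.4):

$$Mx-F(x)=\left(\tfrac16T_0(v,x,\hat x)+\mathcal O_4,\ \tfrac12B_1(x,\hat x)+\mathcal O_3\right).$$

On the other hand, $MQ=(B_0(v,Q)+\mathcal O_4,\ Q_1+\mathcal O_3)$. By (2.1), $M(J-Q)\in\mathcal O_4\times\mathcal O_3$, and so $J-Q\in\mathcal O_3$. $\square$

For a unit vector $e$, let

$$W(e,\theta)=\left\{x:0<\|x\|<\theta,\ \big\|x/\|x\|-e\big\|<\theta\right\}.$$

Besides constant parameters, we consider the rule

$$\alpha_n=\begin{cases}1,&\text{if }\|H_nu_n\|\le\|u_n\|/6,\\ 2-\big(\|u_n\|+\|I+3H_n\|\big)\,\|u_n\|\,\big|\log\|u_n\|\big|,&\text{otherwise.}\end{cases}\tag{2.6}$$

Near a regular solution $\|H_n\|$ is small, so this rule gives Jarratt's method. Below, $a\asymp b$ means that $a/b$ lies between two positive constants.

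**Theorem 2.2.** *Assume $(\mathbf C_1)$ and $(\mathbf C_2)$, and let $e$ be an admissible unit vector. In each of the following cases there is $\theta_0>0$ such that, for $x_0\in W(e,\theta_0)$, method (1.2) is well defined and converges to $0$ at the stated rate.*

*(a) If $\alpha\in(-2,6)\setminus\{2\}$ is constant, then $\|x_{n+1}\|/\|x_n\|\to|2-\alpha|/4$.*

*(b) If $\alpha=\alpha_n$ is given by (2.6), then for $n\ge1$*

$$\|x_{n+1}\|\asymp\|x_n\|^q\,\big|\log\|x_n\|\big|,$$

*where $q=2$ if $F'(0)\ne0$ and $q=3$ if $F'(0)=0$. In particular, the order is $q$.*

**Proof.** For small $\theta$, the function $\max\{0,2\theta-\|x/\|x\|-e\|\}$ is a gauge. On a sufficiently small set $W(e,\cdot)$, each $\mathcal O_k$ is therefore an ordinary $O(\|x\|^k)$. If $L=0$, then $v=x/2$, $\hat x=0$ and $Q=0$. Thus $J(x)=O(\|x\|^q)$ in both cases. Since $v(e)\notin\{0,e\}$, we also have $\|v\|\asymp\|u\|\asymp\|x\|$. Moreover,

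$$H=\tfrac23A^{-1}(M-A)=-\tfrac23A^{-1}B(u,\cdot)+O(\|x\|).\tag{2.7}$$

If $L\ne0$, then (2.3) shows that $H$ is bounded and that its $E$-component is $O(\|x\|)$. Hence $\|I+3H\|\asymp1$. If $L=0$, then $B(u,\cdot)=A/2+O(\|x\|^2)$, so $I+3H=O(\|x\|)$.

Put $\varepsilon=1-\alpha/2$. On the second branch of (2.6), these estimates give

$$\varepsilon\asymp\|x\|^{q-1}\big|\log\|x\|\big|.\tag{2.8}$$

It follows from (2.2), in case (a) and on both branches of (2.6), that

$$x_+=\varepsilon\big(v(x)+O(\eta\|x\|)\big),\tag{2.9}$$

where $\eta=\|x\|$ in case (a) and $\eta=1/|\log\|x\||$ in case (b).

Let $\varphi=v(e)/\|v(e)\|\in N$. The vectors $\pm\varphi$ are admissible, so the preceding estimates also hold on $W^\ast=W(\varphi,\theta)\cup W(-\varphi,\theta)$ for small $\theta$. By (2.9), a small choice of $\theta_0$ puts $x_1$ in $W(\pm\varphi,\theta')$ for any prescribed $\theta'>0$.

On $W^\ast$ we have $v(x)=x/2+O(\|t\|)$. Hence $B(u,u)=\frac14As+O(\|x\|\|t\|+\|x\|^3)$, and (2.7) gives $Hu=-u/3+O(\|t\|+\|x\|^2)$. For small $\theta$, rule (2.6) thus takes its second branch throughout $W^\ast$.

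Write $\vartheta_n=\|t_n\|/\|x_n\|$. As long as $x_n\in W^\ast$, (2.9) gives

$$x_{n+1}=\frac{\varepsilon_n}2\Big(x_n+O\big((\vartheta_n+\eta_n)\|x_n\|\big)\Big),\qquad\vartheta_{n+1}=O(\eta_n).\tag{2.10}$$

For small $\theta$, both $\|x_n\|$ and $\eta_n$ decrease at least geometrically. This follows from $|\varepsilon|<2$ in case (a), and from (2.8) in case (b). By (2.10), the total change of $x_n/\|x_n\|$, up to sign, is $O(\vartheta_1+\eta_1)$. If $\theta'$ is small enough, induction shows that the iterates never leave $W^\ast$. Finally, $\|x_{n+1}\|/\|x_n\|\sim|\varepsilon_n|/2$, which proves (a) and (b). $\square$

For $\alpha=2$, the term of (2.2) that pulls the error towards $N$ disappears, and we need a different argument.

From now on let $\mathbf X=\mathbf Y=\mathbb R^d$, $d\ge2$. We assume that $0$ is a *simple fold*, that is, $N=\mathbb R\varphi$ and $B(\varphi,\varphi)$ is not in the range of $L$. Normalize $\mathbf Y_0=\mathbb R$ and $B_0(\varphi,\varphi)=1$, and choose $E=\ker B_0(\varphi,\cdot)$. We use the Euclidean norm in coordinates $x=s\varphi+t$, $t\in E\cong\mathbb R^{d-1}$. For a quadratic form $K$ on $E$,

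$$B_0(x,x)=s^2+K(t)=:\kappa(x),\qquad v(x)=\frac{\kappa(x)}{2s}\varphi,\qquad\hat x=\left(\frac{K(t)}s,-t\right).$$

Formula (2.1) becomes

$$Q(x)=\beta(x,\hat x),\qquad\beta=\left(\tfrac16T_0(\varphi,\cdot,\cdot),\ \tfrac12B_1\right).\tag{2.11}$$

For any given $K$, every symmetric bilinear map $\beta:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ arises from some $F$.

Let $d\mu=\|x\|^{-d}dx$, and let $d\omega$ be the uniform probability measure on the unit sphere. The Jacobian of a map $G$ with respect to $\mu$ is

$$j_G(x)=|\det G'(x)|\,\|x\|^d/\|G(x)\|^d.$$

We use the condition

- $(\mathbf C_3)$ $\det Q'\not\equiv0$ and $\displaystyle\int j_{Q\circ Q}(\omega)^{-1/2}\,d\omega<\infty$.

Its first part implies that the composition of a nonzero rational function with $Q$ is again a nonzero rational function. In particular, $Q\circ Q$ is defined almost everywhere.

**Theorem 2.3.** *Let $0$ be a simple fold of a $C^4$ map in $\mathbb R^d$, $d\ge2$, satisfying $(\mathbf C_3)$. There are $C,\gamma,r_0>0$ with the following property. For $r<r_0$ and all $x_0$ with $\|x_0\|<r$, outside a set of Lebesgue measure at most $Cr^{d+\gamma}$, method (1.2) with $\alpha=2$ is well defined and*

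$$\|x_n\|\le\|x_0\|^{2^{n-1}}\quad(n\ge1).$$

*Moreover, $\lim\|x_n\|^{1/2^n}$ exists and lies in $(0,1)$, so the order is exactly two.*

**Proof.** The letters $c$ and $C$ denote positive constants that may change from line to line. We work with the double step $\Phi=J\circ J$ and its model $\Psi=Q\circ Q$.

*Step 1: expansion of $\Phi$.* The function $\rho_0=c|s\kappa|/\|x\|^3$ is a gauge for small $c$. Let $p$ be the product of the numerators and denominators of the nonzero homogeneous rational functions

$$s,\quad\kappa,\quad s\circ Q,\quad\kappa\circ Q,\quad\|\Psi\|^2,\quad\det\Psi'.$$

Put $\rho=c|p|/\|x\|^{\deg p}$, with $c$ so small that $\rho\le\rho_0$. From now on, $\Omega_m$ and $\mathcal O_k$ refer to the gauge $\rho$.

A homogeneous rational function of degree $k$ belongs to $\mathcal O_k$ if its denominator divides a power of $p$. This applies to the six functions above, to their reciprocals, and to the entries of $Q$, $\Psi$, $\Psi''$ and $(\Psi')^{-1}$.

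Apply Lemma 2.1 with the gauge $\rho_0$, and write $J=Q+R$. Then $R\in\mathcal O_3$. The function $(s\kappa)\circ J=(s\kappa)\circ Q+\mathcal O_7$ has its reciprocal in $\mathcal O_{-6}$. Hence $\rho_0(J(x))$ is bounded below by a fixed power of $\rho(x)$. For large $m$ and $x\in\Omega_m$, the lemma therefore applies also at $J(x)$, and $R\circ J\in\mathcal O_6$.

Since $Q$ is a cubic polynomial map divided by $s$, rules 1 and 2 give $Q\circ J=\Psi+\mathcal O_5$. Thus

$$\Phi=\Psi+\mathcal O_5.\tag{2.12}$$

For large $m$ and $x\in\Omega_m$, it follows that $\frac12\|\Psi(x)\|\le\|\Phi(x)\|\le2\|\Psi(x)\|$, and

$$\rho(x)^m\le\frac{\|J(x)\|}{\|x\|^2}\le\rho(x)^{-m},\qquad\rho(x)^m\le\frac{\|\Phi(x)\|}{\|x\|^4}\le\rho(x)^{-m}.\tag{2.13}$$

*Step 2: preimages of small sets.* We claim that, for large $m$, all Borel sets $Z$ and all $\Lambda>0$,

$$\mu\{x\in\Omega_m:\|x\|\ge e^{-\Lambda},\ \Phi(x)\in Z\}\le C\Lambda^{2/3}\mu(Z)^{1/3}.\tag{2.14}$$

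Let $U_x$ be the closed ball with center $x$ and radius $r_x=\rho(x)^a\|x\|$. The function $\rho$ is Lipschitz on the unit sphere. Thus, for a large fixed exponent $a$, both $\rho$ and $\|\cdot\|$ stay on $U_x$ within a factor $2$ of their values at $x$. After a further increase of $a$, the bounds for $\Psi''$ and $(\Psi')^{-1}$ give

$$\|I-\Psi'(x)^{-1}\Psi'(\xi)\|\le\tfrac14\qquad(\xi\in U_x).$$

By (2.12), we can now fix $m$ so large that, for $x\in\Omega_m$, the map $\Phi$ is defined on $U_x$ and

$$\|I-\Psi'(x)^{-1}\Phi'(\xi)\|\le\tfrac12\quad(\xi\in U_x),\qquad\|\Psi'(x)^{-1}(\Phi(x)-\Psi(x))\|\le\tfrac14r_x.$$

In particular, $\Phi$ is injective on $U_x$, and $j_\Phi(x)\ge4^{-d}j_\Psi(x)$.

The map $\xi\mapsto\xi-\Psi'(x)^{-1}(\Psi(\xi)-\Phi(x))$ is a contraction of the closed ball of radius $r_x/2$ about $x$. Its fixed point $x^\sharp$ is a nondegenerate solution of $\Psi(\xi)=\Phi(x)$. If two points of $\Omega_m$ give the same $x^\sharp$, then they have the same image under $\Phi$ and both lie in the larger of their two balls $U_x$. They therefore coincide.

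By Bézout's theorem, the number of nondegenerate solutions of $\Psi(\xi)=b$ is bounded independently of $b$. Hence the fibres of $\Phi$ on $\Omega_m$ have bounded cardinality. If $Z'$ is the set on the left of (2.14), the change of variables formula gives $\int_{Z'}j_\Psi\,d\mu\le C\mu(Z)$. By Hölder's inequality,

$$\mu(Z')\le\left(\int_{Z'}j_\Psi\,d\mu\right)^{1/3}\left(\int_{Z'}j_\Psi^{-1/2}d\mu\right)^{2/3}.$$

The last integral is at most $C\Lambda$ by $(\mathbf C_3)$, since $j_\Psi$ is constant on rays and $\Omega_m$ lies in the unit ball. This proves (2.14).

*Step 3: exclusion of starting points.* A double step raises the error to about the fourth power, whereas pulling back a set costs only a cube root. We choose an intermediate rate $\lambda=7/2$.

Fix an integer $\ell\ge2$, and let $e^{-\ell-1}<\|x_0\|\le e^{-\ell}$. Put

$$\delta_k=\exp\left(-\frac{\ell\lambda^k}{8m}\right),\qquad\ell_k=-\log\|x_{2k}\|.$$

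Suppose that $\rho(x_{2i})\ge\delta_i$ for $i<k$. We show by induction that $x_{2i}\in\Omega_m$ for $i<k$, so that $x_{2k}$ is defined, and that

$$|4^{-k}\ell_k-\ell_0|\le\ell/4.\tag{2.15}$$

Indeed, (2.15) at the index $i$ gives $\|x_{2i}\|\le\exp(-\frac34\ell4^i)<\delta_i^m$. Hence $x_{2i}\in\Omega_m$, and (2.13) yields

$$|\ell_{i+1}-4\ell_i|\le\ell\lambda^i/8,\qquad\big|\log\|x_{2i+1}\|+2\ell_i\big|\le\ell\lambda^i/8.\tag{2.16}$$

Since $\sum_{i\ge0}\lambda^i/4^{i+1}=2$, summing the first inequality gives (2.15) at the next index.

Call $x_0$ *good* if $\rho(x_{2k})\ge\delta_k$ for all $k$. For good $x_0$, (2.15) and (2.16) show that the numbers $-2^{-n}\log\|x_n\|$ are at least $\ell_0/2$ and converge to a finite limit. These are the required convergence statements.

It remains to estimate the measure of the other points. Let $\Sigma_i=\{x:e^{-2\ell4^i}\le\|x\|\le1\}$. For a fixed $k$, define

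$$Z_k=\{x\in\Sigma_k:\rho(x)<\delta_k\},\qquad Z_i=\{x\in\Sigma_i\cap\Omega_m:\Phi(x)\in Z_{i+1}\}\quad(i<k).$$

By (2.15), a starting point whose first failure occurs at the index $k$ lies in $Z_0$. Put $a_i=\mu(Z_i)/(\ell4^i)$.

Since $p$ is a nonzero homogeneous polynomial, the set $\{\rho<\delta\}$ has spherical measure at most $C\delta^c$. Hence $a_k\le C\exp(-c\ell\lambda^k)$. By (2.14), $a_i\le Ca_{i+1}^{1/3}$, with $C$ independent of $i$, $k$ and $\ell$. As $\sum3^{-i}<\infty$, we obtain

$$\mu(Z_0)\le C\ell\exp\big(-c\ell(7/6)^k\big).$$

Summing over $k$, the points of the shell that are not good have $\mu$-measure at most $C\ell e^{-c\ell}$. Their Lebesgue measure is at most $C\ell e^{-(d+c)\ell}$. Summing over $\ell\ge\lfloor\log(1/r)\rfloor$ proves the theorem with $\gamma=c/2$. $\square$

We now show that $(\mathbf C_3)$ is generic. Averaging over the orthogonal group will reduce it to a statement about one step. This device is an integral version of Kleiman's general translate argument [14].

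**Theorem 2.4.** *For every $d\ge2$ and every quadratic form $K$, condition $(\mathbf C_3)$ holds for all $\beta$ outside a closed set of Lebesgue measure zero.*

**Proof.** Put $w=K(t)/s-s$. By (2.11),

$$Q(x)=w\,\beta(\varphi,t)+K(t)\beta(\varphi,\varphi)-\beta(t,t)=GV(x),\qquad V(x)=(wt,\ t\otimes t).$$

Here $G:E\times\operatorname{Sym}^2E\to\mathbb R^d$ is linear, and the map $\beta\mapsto G$ is linear and onto. We give $\operatorname{Sym}^2E$ the Frobenius norm and take $G$ to be a matrix with independent standard Gaussian entries.

Let $\nu(x)$ be the $d$-dimensional Jacobian of $V$, and put $\tau=\|t\|$. The map $(s,t)\mapsto(w,t)$ has Jacobian $|\kappa|/s^2$. Under the derivative of $(w,t)\mapsto(wt,t\otimes t)$, the $w$-direction and the radial $t$-direction span a parallelogram of area $2\tau^2$. The remaining $d-2$ orthonormal directions have images of length $(w^2+2\tau^2)^{1/2}$, orthogonal to that parallelogram and to each other. Since $\|V\|=\tau(w^2+\tau^2)^{1/2}$, on the unit sphere we get

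$$\frac{\nu}{\|V\|^d}\ge\frac{2|\kappa|}{s^2(w^2+\tau^2)\tau^{d-2}}\ge\frac{2|\kappa|}{(K(t)-s^2)^2+s^2\tau^2}.\tag{2.17}$$

If $K=0$, the last expression equals $2$. Otherwise it is at least $c|\kappa|$, and $\kappa$ has rank at least two. In that case $|\kappa|^{-1/2}$ is locally integrable in $\mathbb R^d$, and hence integrable on the sphere. To see this, diagonalize $\kappa$ and note that the integrals of $|\xi^2\pm\zeta^2+b|^{-1/2}$ over a fixed disc are bounded uniformly in $b$. Polar coordinates show this for the plus sign, and the coordinates $\xi+\zeta$, $\xi-\zeta$ for the minus sign. Thus $(\nu/\|V\|^d)^{-1/2}$ is integrable in both cases.

For almost every $\omega$, the restriction $G_\omega$ of $G$ to the range of $V'(\omega)$ is a standard Gaussian $d\times d$ matrix, and

$$j_Q(\omega)\ge\frac{\nu(\omega)}{\|V(\omega)\|^d}\cdot\frac{|\det G_\omega|}{\|G\|^d}.$$

The variable $|\det G_\omega|$ is distributed as a product of independent $\chi$-variables with $1,\dots,d$ degrees of freedom. Its moment of order $-3/4$ is therefore finite. By Hölder's inequality, the mean of $\|G\|^{d/2}|\det G_\omega|^{-1/2}$ is bounded independently of $\omega$. Tonelli's theorem gives

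$$I(G):=\int j_Q^{-1/2}d\omega<\infty\quad\text{for almost every }G.$$

In particular, $\det Q'\not\equiv0$ for these $G$.

Replacing $G$ by $UG$, with $U$ orthogonal, leaves $j_Q$ unchanged. Hence, for Haar probability measure $dU$,

$$\iint j_{(UQ)\circ(UQ)}^{-1/2}\,d\omega\,dU=\iint j_Q(\omega)^{-1/2}j_Q(UQ(\omega))^{-1/2}\,dU\,d\omega=I(G)^2.$$

Since $UG$ has the same distribution as $G$, condition $(\mathbf C_3)$ holds for almost every $G$, and so for almost every $\beta$.

Finally, the integral in $(\mathbf C_3)$ is a constant multiple of the volume of

$$\{(x,h):\|x\|<1,\ h>0,\ h^2j_{Q\circ Q}(x)<1\}.$$

These sets form a semialgebraic family in $\beta$. By a theorem of Comte, Lion and Rolin [2], the parameters for which the fibre of a globally subanalytic family has finite volume form a globally subanalytic set. The exceptional set is thus subanalytic and null, so its closure is null too. $\square$

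**Remarks 2.5.**

1. At a regular solution, $M^{-1}$ is bounded and $Mx-F(x)=O(\|x\|^2)$. The method with $\alpha=2$ thus converges quadratically there as well, and one need not know in advance whether the solution is regular or a fold.
2. At a double root of a scalar $C^4$ equation, $\rho\equiv\frac12$ is a gauge and $Q=0$. For $\alpha=2$, Lemma 2.1 gives $|x_{n+1}|\le C|x_n|^3$ on a full punctured neighbourhood.
3. In finite dimension, if one admissible vector exists, the inadmissible ones lie in an algebraic hypersurface. The union of the cones in Theorem 2.2 then has density one at $x^\star$.
4. Theorems 2.3 and 2.4 concern corank one and finite dimension. Whether the constant parameter $\alpha=2$ generically gives order at least two at higher corank is left open.

## 3. Numerical examples

**Example 3.1.** For the map (1.3) we have $K(t)=t^2$ and $\beta(x,x')=(-st'-s't,\ 2ss')$. Hence

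$$Q(s,t)=\frac ts\,(s^2-t^2,\ 2st),\qquad\text{that is,}\qquad Q(re^{i\theta})=r^2\tan\theta\,e^{2i\theta}.$$

For instance, $\alpha=2$ and $x_0=(1,2)\cdot10^{-3}$ give $x_1\approx(-6.04,\,8.20)\cdot10^{-6}$, while $Q(x_0)=(-6,8)\cdot10^{-6}$. In the coordinates $(\log r,\theta)$ one sees that $j_Q=4$. Thus $j_{Q\circ Q}=16$, and Theorem 2.3 applies.

Nevertheless, no sector with vertex $0$ is a domain of convergence. Every interval of angles contains an interior point $\theta_0$ with $2^k\theta_0\equiv\pi/2\pmod\pi$ for some $k$. Then $2^l\theta_0\notin\frac\pi2\mathbb Z$ for $0\le l<k$. For small $r$, and $\theta$ in a short closed interval around $\theta_0$, Lemma 2.1 shows that the first $k$ steps from $re^{i\theta}$ are defined and that

$$x_k=r^{2^k}\left(b(\theta)e^{i2^k\theta}+O(r)\right),$$

where $b$ is real, continuous and nonzero. Since $\det F'(x)=s+O(\|x\|^2)$, the function $\det F'(x_k)$ changes sign on that interval. For every small $r$, the method therefore breaks down from some starting point of norm $r$ in the sector.

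**Example 3.2.** Condition $(\mathbf C_3)$ cannot simply be omitted. Let $\alpha=2$ and

$$F(s,t)=\left(\tfrac12(s^2+t^2),\ t+st\right),\qquad\Delta=\det F'=s+s^2-t^2.$$

Since $F$ is quadratic, $M=F'(y)$, and (2.5) has neither a cubic term nor a remainder. Thus $x_{n+1}=\tilde y_n$, where for $y=(s,t)$

$$\tilde y=-F'(y)^{-1}Ly=(t^2,-st)/\Delta,\qquad\det F'(\tilde y)=st^2/\Delta^2.$$

The Newton successor of $y$ is $(y+\tilde y)/2$. The relation $Ly+L\tilde y+B(y,\tilde y)=0$ is symmetric, so $\tilde y$ has the same Newton successor when $st\ne0$. Hence $y_{n+1}$ is obtained from $y_n$ by Newton's map

$$(s,t)\mapsto\left(\frac s2+\frac{t^2}{2\Delta},\ \frac{t(s^2-t^2)}{2\Delta}\right).$$

The region $0<2t<s<1$ is invariant, because there $s/2<s_+<5s/8$ and $0<t_+<st/2$. For $x_0$ in this region and $y_n=(s_n,t_n)$, it follows that $s_{n+1}\sim s_n/2$, $t_{n+1}\sim s_nt_n/2$ and $\|x_{n+1}\|\sim t_n$. Consequently,

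$$\log\|x_n\|\sim-\tfrac12n^2\log2.$$

On this whole sector, the convergence is superlinear but only of order one.

**Example 3.3.** Consider the resonant boundary value problem

$$w''+\pi^2w+w^2=0,\qquad w(0)=w(1)=0,$$

with $\mathbf X=\{w\in C^2[0,1]:w(0)=w(1)=0\}$ and $\mathbf Y=C[0,1]$. At the solution $w=0$, the kernel is spanned by $\varphi(\xi)=\sin\pi\xi$, and the range is $\{h:\int_0^1h\varphi=0\}$. Since $B(\varphi,\varphi)=2\varphi^2$ and $\int_0^1\varphi^3\ne0$, the vector $\varphi$ is admissible.

By Theorem 2.2, for small starting points in a cone around $\varphi$, Newton's method ($\alpha=0$) converges with ratio $1/2$ and Jarratt's method with ratio $1/4$. Rule (2.6), which uses the same evaluations as Jarratt's method, converges with order two.
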